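\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Threshold on the Backward Step Size for Reusing Data in Extended Regularized Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which finite backward step sizes the guarantee of the extended regularized dual averaging (XRDA) method of Siegel and Xu survives the reuse of training data. We consider convex, Lipschitz, $L$-smooth losses and the Euclidean method with one sample per step, forward step sizes $s/\sqrt n$ with $s\le 1/L$, and a finite limiting backward step size $\Gamma\ge s$. If $\Gamma\le 4/L$, then after $K$ epochs over $N$ samples the averaged iterate has expected excess population risk $O(\sqrt{K/N}\log(KN))$, for every convex regularizer. Our main result is that this threshold is exact. For every fixed $\Gamma>4/L$ and all large $N$, we construct an $\ell^1$-regularized problem in dimension $O(N)$ on which this risk is $O(N^{-1/2}\log N)$ after one epoch, but is bounded below by a constant independent of $N$ after two.
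\end{abstract}

\section{Introduction}
Many learning problems ask for a minimizer of
\[
 f(x)=F(x)+G(x),\qquad F(x)=\E_\xi\,\ell(x;\xi),
\]
where $\ell$ is a convex loss and $G$ is a convex regularizer such as $\lambda\|x\|_1$. Forward-backward stochastic gradient descent applies the proximal map of $G$ with a step size that tends to zero. Regularized dual averaging (RDA) \cite{xiao}, which builds on \cite{nesterov}, lets this backward step size tend to infinity and thereby obtains sparser iterates. The XRDA method of Siegel and Xu \cite{sx} covers the range in between, and it is natural to ask how much of this range is safe to use.

We first recall the method. In the Euclidean setting, without additional averaging toward the initial point, it reads
\begin{equation}\label{xrda}
\begin{split}
 z_{n+1}&=(1-\mu_n)z_n+\mu_nx_n-s_ng_n,\\
 \gamma_{n+1}&=(1-\mu_n)\gamma_n+s_n,\qquad x_{n+1}=\prox_{\gamma_{n+1}G}(z_{n+1}).
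\end{split}
\end{equation}
Here $g_n$ is a sampled gradient at $x_n$, $z_1=x_1\in\arg\min G$, and $\gamma_1=0$. The experiments in \cite{sx} use parameters of the form
\begin{equation}\label{schedule}
 s_n=s/\sqrt n,\qquad \mu_n=s_n/\Gamma,
\end{equation}
for which the backward step size $\gamma_n$ increases to $\Gamma$. Let $S_n=\sum_{k\le n}s_k$ and $\bar x_n=S_n^{-1}\sum_{k\le n}s_kx_k$. If every step uses a fresh sample and $\|g_n\|\le M$, then Theorem 1 of \cite{sx} gives
\begin{equation}\label{onepass}
 \E f(\bar x_n)-f(x^*)\le\frac{\|x^*-x_1\|^2+M^2\sum_{k\le n}s_k^2}{2S_n}=O(n^{-1/2}\log n).
\end{equation}
This bound does not involve $\Gamma$.

In practice, including in those experiments, a training set of $N$ samples is traversed several times, and then \eqref{onepass} no longer controls the population risk. For forward-backward stochastic gradient descent on smooth convex losses, the gap is closed by algorithmic stability \cite{be,hrs}. We show that for $L$-smooth losses and $s\le\min(1/L,\Gamma)$, the guarantee \eqref{onepass} extends to several epochs exactly up to the backward step size $4/L$.
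\begin{itemize}
\item If $\Gamma\le4/L$, then \eqref{onepass} holds for $K$ epochs with $M^2$ replaced by $28KM^2$ (Theorem \ref{upper}).
\item If $4/L<\Gamma<\infty$, then for all large $N$ there is an $\ell^1$-regularized problem in dimension $O(N)$ on which the second epoch raises the expected excess risk to a constant (Theorem \ref{lower}). This holds for the averaged iterate and for the last iterate, and for cyclic as well as reshuffled epochs.
\end{itemize}
Thus an arbitrarily small fixed increase of $\Gamma$ beyond $4/L$ removes every dimension-free guarantee that tends to zero with $N$. This happens although the backward step size stays bounded and the forward step size tends to zero.

The first statement is a combination of known ideas. With a constant backward step size, \eqref{xrda} is the normal map method of Qiu, Jiang and Milzarek \cite{qjm} and a case of relaxed Davis--Yin splitting. The admissible range $\Gamma L\le4-2\mu_n$ is known for that splitting \cite{at}. Our contribution is the second statement.

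The closest earlier result is due to Vansover-Hager, Koren and Livni \cite{vkl}. They show that a second pass of stochastic gradient descent can produce constant excess risk on \emph{nonsmooth} convex losses. For smooth losses, stability rules this out for gradient descent, and the lower bounds of \cite{ztz} tend to zero when the number of epochs is fixed and the steps have size $N^{-1/2}$. Attia and Koren \cite{ak} use Hessians that vary along the trajectory to make Nesterov's accelerated method exponentially unstable on smooth convex losses. Their result concerns stability with exact gradients and gives no lower bound on the risk. We know of no published example in which a standard stochastic gradient method reaches constant excess risk on smooth convex losses in its second epoch.

We borrow the varying Hessians from \cite{ak}. We also borrow from Feldman \cite{feldman} the use of nearly orthogonal vectors to create bad empirical minimizers, and from Schliserman, Sherman and Koren \cite{ssk} the idea of recording the training set in the iterate. Smoothness forces the record to be decoded at a tiny amplitude, so it must then be amplified. The difficulty is that this must happen after the first epoch, when the method has essentially converged and nothing seems left to drive an instability. We use the gradient noise for this. A suitable linear function of the noisy iterate rotates at an almost constant speed. It runs a periodic cycle of Hessians and active sets that is unstable whenever $\Gamma L>4$.

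The remainder is arranged as follows. Section \ref{setup} fixes the setting, and Section \ref{below} treats $\Gamma\le4/L$. Section \ref{above} constructs the noise-driven instability, and Section \ref{example} embeds it in a learning problem. We end with some remarks on the scope of the results.

\section{Notation and Setup}\label{setup}
The losses $\ell(\cdot;\xi):\R^d\to\R$ are convex, $M$-Lipschitz and $L$-smooth, the last meaning that their gradients are $L$-Lipschitz. The regularizer $G$ is proper, closed and convex, and $f$ has a minimizer $x^*$. The training samples $\xi_1,\dots,\xi_N$ are independent copies of $\xi$. We run \eqref{xrda} and \eqref{schedule} with
\[
 g_n=\nabla\ell(x_n;\xi_{i_n}),\qquad 0<s\le\min(1/L,\Gamma),\qquad\Gamma<\infty.
\]
The \emph{ordering} $i_1,i_2,\dots\in\{1,\dots,N\}$ is independent of the training set, and we always condition on it. It \emph{proceeds in epochs} if each successive group of $N$ terms is a permutation of $\{1,\dots,N\}$.

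We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Scalar functions and inequalities apply to vectors coordinatewise, and $\one$ is the vector of ones. Unlabeled norms are Euclidean or operator norms.

\section{Backward Step Sizes below the Threshold}\label{below}
We begin with the pathwise inequality behind \eqref{onepass}. It is contained in the proof of Theorem 1 of \cite{sx}, and we include a short derivation.

\begin{lemma}\label{regret}
For every $n$,
\[
 \sum_{k\le n}s_k\big(\langle g_k,x_k-x^*\rangle+G(x_k)-G(x^*)\big)\le\frac12\|x^*-x_1\|^2+\frac{M^2}2\sum_{k\le n}s_k^2 .
\]
\end{lemma}
\begin{proof}
Let $h_1=0$ and $h_k=(z_k-x_k)/\gamma_k$ for $k>1$, so that $h_k\in\partial G(x_k)$. Put
\[
 \mathcal D_k(x)=G(x)-G(x_k)-\langle h_k,x-x_k\rangle\ge0,\qquad V_k=\tfrac12\|x^*-x_k\|^2+\gamma_k\mathcal D_k(x^*).
\]
The iteration says that $x_{k+1}+\gamma_{k+1}h_{k+1}=x_k+(1-\mu_k)\gamma_kh_k-s_kg_k$. Pairing this with $x^*-x_{k+1}$ gives
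\begin{multline*}
 s_k\big(\langle g_k,x_{k+1}-x^*\rangle+G(x_{k+1})-G(x^*)\big)+\tfrac12\|x_{k+1}-x_k\|^2\\
 =V_k-V_{k+1}-\mu_k\gamma_k\mathcal D_k(x^*)-(1-\mu_k)\gamma_k\mathcal D_k(x_{k+1})\le V_k-V_{k+1}.
\end{multline*}
Now use $s_k\langle g_k,x_k-x_{k+1}\rangle\le\frac12\|x_{k+1}-x_k\|^2+\frac12M^2s_k^2$ and sum over $k$. Since $s_k$ decreases and $x_1$ minimizes $G$, we have $\sum_ks_kG(x_k)\le\sum_ks_kG(x_{k+1})$, which gives the claim.
\end{proof}

Next we bound the expansion of a single step. The small error term allows us to include the endpoint $\Gamma=4/L$.

\begin{lemma}\label{lip}
Let $\Gamma L\le4$ and let $P$ be a proximal map. Then $\mathcal T(z)=(1-\mu_n)z+\mu_nPz-s_n\nabla\ell(Pz;\xi)$ is $\exp(\mu_n^3)$-Lipschitz.
\end{lemma}
\begin{proof}
Write $\mu=\mu_n$ and $q=\mu(2-\mu)$. Given $z,z'$, put
\[
 a=Pz-Pz',\qquad b=z-z'-a,\qquad g=s_n\big(\nabla\ell(Pz;\xi)-\nabla\ell(Pz';\xi)\big).
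\]
Firm nonexpansiveness of $P$ gives $\langle a,b\rangle\ge0$, and cocoercivity of the gradient gives $\|g\|^2\le s_nL\langle g,a\rangle$. For any $\theta\ge0$,
\begin{align*}
 \|\mathcal Tz-\mathcal Tz'\|^2-\|z-z'\|^2
 &=-2\mu\langle a,b\rangle-q\|b\|^2-2(1-\mu)\langle g,b\rangle-2\langle g,a\rangle+\|g\|^2\\
 &\le-q\|b\|^2-2(1-\mu)\langle g-\theta a,b\rangle-2\langle g,a\rangle+\|g\|^2\\
 &\le q^{-1}\Big(\|g\|^2-2\big(q+(1-q)\theta\big)\langle g,a\rangle+(1-q)\theta^2\|a\|^2\Big),
\end{align*}
where we maximized over $b$ and used $(1-\mu)^2=1-q$. If $s_nL\le2q$, the choice $\theta=0$ shows that $\mathcal T$ is nonexpansive.

Otherwise $\mu\le q<1/2$ and $s_nL-2q\le4\mu-2q=2\mu^2$. With $\theta=(s_nL-2q)/(2-2q)$, the last line is at most
\[
 \frac{(s_nL-2q)^2}{4q(1-q)}\|a\|^2\le2\mu^3\|z-z'\|^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
In the setting of Section \ref{setup}, let $\Gamma\le4/L$, and suppose that no index occurs more than $K$ times among $i_1,\dots,i_n$. Then
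\[
 \E f(\bar x_n)-f(x^*)\le\frac{\|x^*-x_1\|^2+28KM^2\sum_{k\le n}s_k^2}{2S_n}.
\]
\end{theorem}
After $K$ epochs we have $n=KN$, and the bound is $O(\sqrt{K/N}\log(KN))$.

\begin{proof}
Fix $k$, and let $x_k'$ be the $k$-th iterate when $\xi_{i_k}$ is replaced by an independent copy. Since $\sum_j\mu_j^3\le\sum_jj^{-3/2}<\log14$, Lemma \ref{lip} and the nonexpansiveness of the proximal map give
\[
 \|x_k-x_k'\|\le28M\sum_{j<k,\ i_j=i_k}s_j .
\]
The point $x_k'$ has the law of $x_k$ and is independent of $\xi_{i_k}$. Hence $\E F(x_k)=\E\ell(x_k';\xi_{i_k})$, and by convexity
\[
 \E F(x_k)-F(x^*)\le\E\langle g_k,x_k-x^*\rangle+28M^2\sum_{j<k,\ i_j=i_k}s_j .
\]
Multiply by $s_k$ and sum. The sum of $s_js_k\le(s_j^2+s_k^2)/2$ over the pairs $j<k$ with $i_j=i_k$ is at most $\frac{K-1}2\sum_ks_k^2$. Lemma \ref{regret} and Jensen's inequality finish the proof.
\end{proof}

\section{Instability above the Threshold}\label{above}
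From now on $L=1$. This loses nothing, since we may divide $\ell$ and $G$ by $L$ and multiply $s$ and $\Gamma$ by $L$. We fix $\Gamma\in(4,\infty)$, $s\in(0,1]$ and an integer $K\ge2$, and we put
\[
 \tau=N^{-1/2}.
\]
Constants depend only on $\Gamma,s,K$. We take $N$ large in terms of them, and $o(1)$ refers to $N\to\infty$.

In our example the $\ell^1$ penalty will act as a nonnegativity constraint. After a shift of $z_n$, the iteration will become
\begin{equation}\label{orthant}
 x_n=(z_n)_+,\qquad z_{n+1}=z_n+s_n\Gamma^{-1}(z_n)_--s_n\nabla\ell_0(x_n;\xi_{i_n}).
\end{equation}
For small steps, a perturbation $\Delta$ of $z$ then obeys
\begin{equation}\label{linear}
 \dot\Delta=-\big(HE+\Gamma^{-1}(I-E)\big)\Delta,
\end{equation}
where $H$ is the Hessian and $E$ is the projection onto the positive coordinates. We first choose periodic $H$ and $E$ in the plane that make \eqref{linear} unstable. This is the step that requires $\Gamma>4$.

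\subsection{An unstable cycle}
Let $\mathcal H_\eta$ be the convex set of symmetric $2\times2$ matrices with spectrum in $[\eta,1-\eta]$ and nonpositive off-diagonal entries.

\begin{lemma}\label{cycle}
There are $0<T'<T$, $\eta\in(0,1/2)$ and a smooth $T$-periodic map $H_*:\R\to\mathcal H_\eta$ with the following property. Let $E_*$ be $T$-periodic, equal to $\mathrm{diag}(1,0)$ on $[0,T')$ and to $I$ on $[T',T)$. Then the solution of \eqref{linear} with $(H,E)=(H_*,E_*)$ and $\Delta(0)=e_1$ has first coordinate greater than $1$ at time $T$.
\end{lemma}
\begin{proof}
For $\theta\in[0,\pi/2]$, let $H_\theta\in\mathcal H_0$ be the orthogonal projection onto the line through $(\sin\theta,-\cos\theta)$. Since $\Gamma>4$, we can choose $T'$ so that
\[
 I_0=\int_0^{T'}e^{2(t-T')/\Gamma}\,dt=\frac\Gamma2\big(1-e^{-2T'/\Gamma}\big)>2 .
\]
On $[0,T')$ use $H_{\theta(t)}$ with $\theta(t)=\theta_0e^{(t-T')/\Gamma}$. Writing $\Delta=(p,q)$, we have
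\[
 \dot p=-p\sin^2\theta,\qquad\dot q=p\sin\theta\cos\theta-q/\Gamma .
\]
Thus $p(T')=1-\theta_0^2I_0+O(\theta_0^4)$ and $q(T')=\theta_0I_0+O(\theta_0^3)$, and so
\[
 \|\Delta(T')\|^2=1+\theta_0^2I_0(I_0-2)+O(\theta_0^4).
\]
Fix $\theta_0>0$ so small that $\|\Delta(T')\|>1$ and $\Delta(T')$ has polar angle $\theta_1\in(0,\pi/2)$.

It remains to rotate this vector back. As $t\to\infty$, the matrix $e^{-tH_\theta}$ tends to the projection onto the line with polar angle $\theta$. Projecting in turn onto the lines with angles $(1-j/k)\theta_1$, $j=1,\dots,k$, maps $\Delta(T')$ to $\cos^k(\theta_1/k)\|\Delta(T')\|e_1$. For large $k$ this factor exceeds $1$. Using each of the corresponding matrices $H_\theta$ for long enough therefore gives a first coordinate greater than $1$ at some time $T$.

Finally, extend this choice of $H$ periodically, mollify it, and mix it with a small multiple of $I/2$. The change is arbitrarily small in $L^1(0,T)$, so the strict inequality persists.
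\end{proof}

To produce the pattern $E_*$, we apply a periodic force. Let $q_*$ be smooth and $T$-periodic, negative on $(0,T')$, positive on $(T',T)$, and vanishing to infinite order at its zeros. Put
\[
 \zeta_*=(1,q_*),\qquad\varphi(t)=-\tfrac12t_++\Gamma^{-1}t_-,\qquad b_*=\dot\zeta_*-\varphi(\zeta_*).
\]
Then $b_*$ is smooth. Notice that $t\mapsto t+s_n\varphi(t)$ fixes $0$ and is $(1-s_n/\Gamma)$-Lipschitz.

The role of time will be played by the argument of a complex number $Z$. Let $\nu=2\pi/T$, and let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ below $1/2$ and to $1$ above $1$. For $Z=|Z|e^{i\nu t}$ define
\[
 H(Z)=\tfrac12I+\chi_0(|Z|)\big(H_*(t)-\tfrac12I\big)\in\mathcal H_\eta,\qquad b(Z)=\chi_0(|Z|)\,b_*(t).
\]
These functions and their first two derivatives are bounded. We set $B=(1+\sup\|b\|)/\eta\ge2$.

\subsection{A pair of cells}
Our example will contain many planar \emph{cells}, which split into two groups with states $\zeta_n,\zeta_n'\in\R^2$. A slow variable $\rho_n$ accumulates their difference. Let $0<\alpha\le1/(10B)$. Let $\beta_{N+1}=N^{-7}$, and $\beta_n=0$ for all other $n$. For an arbitrary sequence $Z_n\in\mathbb C$, consider the following system, started from zero:
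\begin{equation}\label{cells}
\begin{split}
 \zeta_{n+1}&=\zeta_n+s_n\big(\varphi(\zeta_n)+b(Z_n)+P_n\big),\\
 \zeta'_{n+1}&=\zeta'_n+s_n\big(\varphi(\zeta'_n)+b(Z_n)-P_n\big),\\
 \rho_{n+1}&=(1-\tau s_n)\rho_n+\tau s_n\alpha\langle\one,X_n\rangle,
\end{split}
\end{equation}
where
\[
 X_n=\tfrac12\big((\zeta_n)_+-(\zeta_n')_+\big),\qquad P_n=\big(\tfrac12I-H(Z_n)\big)X_n+\alpha\rho_n\one+\beta_ne_1 .
\]

Put $\Delta_n=(\zeta_n-\zeta_n')/2$. Then $X_n=E_n\Delta_n$ for a diagonal matrix $E_n$ with entries in $[0,1]$. We take an entry to be $1$ when the corresponding coordinates of $\zeta_n$ and $\zeta_n'$ are both positive, and $0$ when both are negative. Subtracting the first two equations in \eqref{cells} gives
\begin{equation}\label{difference}
 \Delta_{n+1}=(I-s_nA_n)\Delta_n+s_n(\alpha\rho_n\one+\beta_ne_1),\qquad A_n=H(Z_n)E_n+\Gamma^{-1}(I-E_n).
\end{equation}
The matrix $I-s_nA_n$ has nonnegative entries, and its diagonal entries are at least $1-s_n$. By induction $\Delta_n$, $X_n$ and $\rho_n$ are nonnegative, and the first coordinate of $\Delta_n$ satisfies
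\begin{equation}\label{decay}
 \Delta_{n+1,1}\ge(1-s_n)\Delta_{n,1},\qquad\Delta_{N+2,1}=s_{N+1}N^{-7}\ge N^{-8}.
\end{equation}
These properties hold whatever the sequence $Z_n$ does, and so do the following bounds.

\begin{lemma}\label{bounds}
Let $\pi_n=1-\prod_{k<n}(1-\tau s_k)$. For all $n$,
\[
 \tfrac12\big(\|(\zeta_n)_+\|^2+\|(\zeta'_n)_+\|^2\big)\le B^2,\qquad\|X_n\|\le B,\qquad\rho_n\le\pi_n\le1,\qquad\|\zeta_n\|,\|\zeta_n'\|\le\Gamma B .
\]
\end{lemma}
\begin{proof}
We use induction. Let $\bar Y_n$ be the mean of $(\zeta_n)_+$ and $(\zeta'_n)_+$. The first quantity in the lemma is $\mathcal N_n^2=\|\bar Y_n\|^2+\|X_n\|^2$, so the first bound implies the second. We have
\[
 \zeta_{n+1}\le(1-s_n/2)(\zeta_n)_++s_n(b(Z_n)+P_n),
\]
and likewise for $\zeta'_{n+1}$ with $-P_n$. The two right-hand sides have mean $(1-s_n/2)\bar Y_n+s_nb(Z_n)$ and half-difference $(I-s_nH(Z_n))X_n+s_n(\alpha\rho_n\one+\beta_ne_1)$. Since $\|\alpha\rho_n\one+\beta_ne_1\|\le1$, it follows that
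\[
 \mathcal N_{n+1}\le(1-\eta s_n)\mathcal N_n+s_n\eta B\le B .
\]
Next, $\alpha\langle\one,X_n\rangle\le1$ gives $\rho_{n+1}\le(1-\tau s_n)\pi_n+\tau s_n=\pi_{n+1}$. Finally, $\|b(Z_n)\|+\|P_n\|\le\eta B+B/2\le B$. Hence $\|\zeta_{n+1}\|\le(1-s_n/\Gamma)\|\zeta_n\|+s_nB\le\Gamma B$, and the same holds for $\zeta'_{n+1}$.
\end{proof}

Given $T_1\ge1$ and $\delta>0$, cut the steps $N+2\le n<3N/2$ into consecutive \emph{blocks}. A block ends as soon as its step sizes sum to at least $T_1$, and an incomplete last block is discarded. Consider a block $n_0\le n<n_1$.
\begin{itemize}
\item It is \emph{regular} if there is $t_0\in\R$ such that, with $t_n=t_0+\sum_{n_0\le k<n}s_k$,
\[
 \|H(Z_n)-H_*(t_n)\|+\|b(Z_n)-b_*(t_n)\|\le\delta\qquad(n_0\le n<n_1).
\]
\item It is \emph{productive} if $\sum_{n_0\le n<n_1}s_n\langle\one,X_n\rangle>\delta$.
\end{itemize}

\begin{lemma}\label{block}
There are $T_1\ge1$ and $\delta>0$, depending only on $\Gamma$, such that if $\alpha\le\delta$ and $N$ is large, then every regular block is productive or satisfies $\Delta_{n_1,1}\ge2\Delta_{n_0,1}$.
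\end{lemma}
\begin{proof}
Consider a regular block that is not productive. We may assume $s_n\le\delta\le1/2$ on it. Because $X_n\ge0$ and $\beta_n=0$, we have $\sum s_n\|P_n\|\le2(T_1+2)\delta$. Also,
\[
 \zeta_*(t_{n+1})=\zeta_*(t_n)+s_n\big(\varphi(\zeta_*(t_n))+b_*(t_n)\big)+O(s_n^2).
\]
The contraction property of $t\mapsto t+s_n\varphi(t)$ and Lemma \ref{bounds} now give
\begin{equation}\label{tracking}
 \|\zeta_n-\zeta_*(t_n)\|,\ \|\zeta_n'-\zeta_*(t_n)\|\le C_0e^{-(t_n-t_0)/\Gamma}+C_0T_1\delta,
\end{equation}
where $C_0$ depends only on $\Gamma$.

Next consider the steps with $t_n$ in one period $[jT,(j+1)T)$. Suppose that on these steps $s_n$, $\|H(Z_n)-H_*(t_n)\|$ and the two errors in \eqref{tracking} are at most some $\delta_0<1$. Then $E_n=E_*(t_n)$ unless $|q_*(t_n)|\le\delta_0$. The exceptional steps have total size tending to zero with $\delta_0$, because $q_*$ is Lipschitz and has two zeros per period. The product of the matrices $I-s_nA_n$ over the period is therefore an Euler scheme for the equation of Lemma \ref{cycle}, with mesh and $L^1$ coefficient error tending to zero with $\delta_0$. By Gr\"onwall's inequality, we can fix $\delta_0>0$ and $\varrho>1$ so that the $(1,1)$ entry of every such product is at least $\varrho$. By \eqref{difference} and nonnegativity, such a period multiplies $\Delta_{n,1}$ by at least $\varrho$.

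Choose $T_0\ge1$ with $C_0e^{-T_0/\Gamma}\le\delta_0/2$, and then an integer $k$ with $\varrho^ke^{-2(T_0+T+2)}\ge2$. Put $T_1=T_0+(k+1)T$, and choose $\delta\le\delta_0/2$ with $C_0T_1\delta\le\delta_0/2$. After time $t_0+T_0$ the block contains $k$ full periods to which the previous paragraph applies. Its other steps have total size at most $T_0+T+2$. By \eqref{decay}, each of these multiplies $\Delta_{n,1}$ by at least $e^{-2s_n}$. The claim follows.
\end{proof}

We now fix these $T_1$ and $\delta$, and set $\alpha=\min(\delta,1/(10B))$. The number $J$ of blocks is deterministic and of order $\sqrt N$.

\subsection{A clock made of noise}
It remains to make most blocks regular. Stochastic gradient descent on a convex quadratic filters the noise with kernels $e^{-\kappa t}$, none of which oscillates. A linear combination of such kernels, however, can select a narrow band of frequencies around $\nu$.

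\begin{lemma}\label{clock}
There are constants $r\in\mathbb N$, $\kappa_1,\dots,\kappa_r\in(0,1/2]$, $k_1,\dots,k_r\in\mathbb C$ and $\delta'>0$ with the following property. Let $\omega_{N+1},\dots,\omega_{2N}$ be independent uniform signs. Let $U_{n,j}$ be real random variables with $|U_{N+1,j}|\le\tau^{-1/2}$ and
\begin{equation}\label{filter}
 \Big|U_{n+1,j}-(1-\kappa_js_n)U_{n,j}-\frac{\kappa_js_n\omega_n}{2\sqrt\tau}\Big|\le\delta's_n\qquad(N<n<2N).
\end{equation}
If $Z_n=\sum_j2k_jU_{n,j}/\kappa_j$ and $N$ is large, then the expected number of irregular blocks is at most $J/(8T_1+12)$.
\end{lemma}
No independence is assumed between the signs and the initial values or the errors in \eqref{filter}.

\begin{proof}
The functions $e^{-\kappa t}$ with $0<\kappa\le1/2$ span a dense subspace of the Sobolev space $H^1(0,\infty)$. Indeed, if $h$ is orthogonal to all of them, then its Laplace transform satisfies $(1-\kappa^2)\hat h(\kappa)+\kappa h(0)=0$. By analyticity this holds for all $\kappa>0$. Taking $\kappa=1$ gives $h(0)=0$, and then $h=0$.

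Let $\theta\in(0,1)$ be small. Choose $h\in C_c^\infty(0,\infty)$ with $\|h\|_{L^2}>1/\theta$ and $\|h'\|_{L^2}<\theta$. Approximate $e^{i\nu t}h(t)$ in $H^1$ by an element of the span, and correct its value at $0$ by a small multiple of $e^{-t/2}$. This gives $k(t)=\sum_{j\le r}k_je^{-\kappa_jt}$ with
\[
 k(0)=0,\qquad\|k\|_{L^2}\ge1/\theta,\qquad\|k'-i\nu k\|_{L^2}\le\theta .
\]

Let $U^0$ solve \eqref{filter} with zero error and $U^0_{N+1}=0$, and define $Z^0$ from it in the same way as $Z$. We ignore the first $\lceil N^{1/4}\rceil=o(J)$ blocks. On the others,
\[
 |U_{n,j}-U^0_{n,j}|\le\delta'/\kappa_j+\tau^{-1/2}e^{-\kappa_jN^{1/4}}.
\]
So $|Z_n-Z_n^0|\le\theta$ there, once $\delta'$ is small and $N$ is large. Since $\sum_jk_j=0$, the newest sign cancels in the update of $Z^0$, and
\begin{equation}\label{rotation}
 Z^0_{n+1}=(1+i\nu s_n)Z_n^0+s_nQ_n,\qquad Q_n=-\sum_j(\kappa_j+i\nu)\frac{2k_j}{\kappa_j}U^0_{n,j}.
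\end{equation}
Explicitly,
\[
 Z_n^0=\sum_{l=N+1}^{n-1}\frac{s_l\omega_l}{\sqrt\tau}\sum_jk_j\prod_{l<l'<n}(1-\kappa_js_{l'}).
\]
The same formula holds for $Q_n$ with the coefficients of $k'-i\nu k$ in place of the $k_j$.

Here $s/\sqrt2\le s_l/\tau\le s$. With $t=\sum_{l<l'<n}s_{l'}$, each product equals $e^{-\kappa_j(1+O(\tau))t}$ and is at most $e^{-\kappa_jt}$. Convergence of Riemann sums therefore gives, uniformly on the remaining blocks and for large $N$,
\[
 \E|Z_n^0|^2\ge\frac{s}{2\theta^2},\qquad\E|Q_n|^2\le2\theta^2 .
\]

Fix one of these blocks. The real or the imaginary part of $Z^0_{n_0}$ has variance at least $s/(4\theta^2)$, and it is a sum of independent centered terms of size $O(\sqrt\tau)$. The Berry--Esseen theorem and Markov's inequality give
\[
 \mathbb P\big(|Z^0_{n_0}|<2\big)\le\frac{4\theta}{\sqrt s}+o(1),\qquad
 \mathbb P\Big(\sum_{n_0\le n<n_1}s_n|Q_n|>\sqrt\theta\Big)\le2(T_1+1)\sqrt\theta .
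\]
Suppose that neither event occurs, and let $\nu t_0=\arg Z^0_{n_0}$. Iterating \eqref{rotation} shows that throughout the block
\[
 Z_n=|Z^0_{n_0}|\,e^{i\nu t_n}(1+\varepsilon_n),\qquad|\varepsilon_n|\le2\sqrt\theta+o(1).
\]
For small $\theta$ this implies $|Z_n|\ge1$. Since $H_*$ and $b_*$ are Lipschitz, it also implies that the block is regular. It suffices to take $\theta$ so small that, in addition, the two probabilities sum to less than $1/(16T_1+24)$ for large $N$.
\end{proof}

Combining the last two lemmas, we find that the single push of size $N^{-7}$ has an effect of order one.

\begin{lemma}\label{growth}
There is a constant $c_*\in(0,1)$ such that, if $Z_n$ is as in Lemma \ref{clock} and $N$ is large, then
\[
 \E\rho_n\ge c_*\quad\text{and}\quad\E\Big[S_n^{-1}\sum_{k\le n}s_k\rho_k\Big]\ge c_*\qquad(2N\le n\le KN).
\]
\end{lemma}
\begin{proof}
Let $J_{\rm irr}$ and $J_{\rm pr}$ count the irregular and the productive blocks. The quantity $\log\Delta_{n,1}$ starts from at least $-8\log N$ at $n=N+2$, and it never exceeds $\log(\Gamma B)$. By \eqref{decay}, it falls by at most $2(T_1+1)$ in any block. By Lemma \ref{block}, it rises by at least $\log2$ in each regular block that is not productive. Hence
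\[
 (J-J_{\rm irr}-J_{\rm pr})\log2-2(T_1+1)(J_{\rm irr}+J_{\rm pr})\le9\log N .
\]
For large $N$ this gives $J_{\rm irr}+J_{\rm pr}\ge J/(4T_1+6)$. Lemma \ref{clock} then gives $\E J_{\rm pr}\ge J/(8T_1+12)$.

Since $S_n\le2s\sqrt n$, we have $\prod_{k\le KN}(1-\tau s_k)\ge e^{-4\sqrt K}$. The last equation in \eqref{cells} and $X_k\ge0$ now give
\[
 \rho_n\ge e^{-4\sqrt K}\alpha\delta\,\tau J_{\rm pr}\qquad(3N/2\le n\le KN).
\]
As $\tau J$ is bounded below, so is $\E\rho_n$. Finally, $\rho_k\ge0$ for all $k$, and the steps $3N/2\le k\le2N$ carry at least a fraction $1/(6\sqrt K)$ of $S_{KN}$. This proves the bound for the average.
\end{proof}

\section{Overfitting in the Second Epoch}\label{example}
We can now state and prove the main result.

\begin{theorem}\label{lower}
Let $L,M,R>0$, $4/L<\Gamma<\infty$, $0<s\le1/L$, and let $K\ge2$ be an integer. There are $c,C,N_0>0$, depending only on these parameters, such that for every $N\ge N_0$ there exist
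\begin{itemize}
\item a dimension $d\le CN$ and a regularizer $G=\lambda\|\cdot\|_1$ with $c\le\lambda\sqrt N\le C$, and
\item a finitely supported distribution of convex, $M$-Lipschitz, $L$-smooth losses on $\R^d$, for which $f$ has a minimizer with $\|x^*\|\le R$,
\end{itemize}
with the following property. Run \eqref{xrda} and \eqref{schedule} from $x_1=0$ on $N$ independent samples, in any ordering that proceeds in epochs and is independent of the samples. Then
\[
 \E f(\bar x_n)-f(x^*)\ge c\quad\text{and}\quad\E f(x_n)-f(x^*)\ge c\qquad(2N\le n\le KN).
\]
\end{theorem}
On the same problem, \eqref{onepass} gives $\E f(\bar x_N)-f(x^*)=O(N^{-1/2}\log N)$. The damage is therefore done in the second epoch. By Theorem \ref{upper}, it is avoided by changing $\Gamma$ to $4/L$ and leaving everything else as it is.

\begin{proof}
We keep the normalization $L=1$ and the constants of Section \ref{above}.

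\medskip\noindent\emph{Step 1: the data and the variables.}
Let $m=2N$, and let $\xi=(a,\omega)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. We call $a$ the identifier of the sample. Put $D=2\lceil12m/c_*^2\rceil$. There are vectors $\sigma_{\cA}\in\{\pm1\}^D$, indexed by the subsets $\cA$ of $\{1,\dots,m\}$, with
\begin{equation}\label{code}
 \langle\sigma_{\cA},\one\rangle=0,\qquad\langle\sigma_{\cA},\sigma_{\cA'}\rangle\le c_*D/2\quad(\cA\ne\cA').
\end{equation}
To see this, choose the first halves of the vectors independently at random, and let the second halves be their negatives. By Hoeffding's inequality a given pair fails with probability at most $e^{-c_*^2D/16}<4^{-m}$, and a union bound applies.

The variable is
\[
 x=(u,v,y,w)\in\R^r\times\R^m\times(\R^2)^D\times\R^D,
\]
so $d=r+m+3D$ is of order $N$. Here $u$ is the clock, $v$ records the training set, $y$ consists of $D$ cells, and $w$ holds the slow variables. For a small constant $\epsilon>0$, we use the scaled variables
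\[
 U=\frac{u-\one}{\sqrt\tau},\qquad Z=\sum_j\frac{2k_j}{\kappa_j}U_j,\qquad Y=\frac{\sqrt D\,y}{\epsilon\sqrt\tau},\qquad W=\frac{\sqrt D\,w}{\epsilon}.
\]
We write $\tilde Y_j$ and $\tilde W_j$ for the deviations of $Y_j$ and $W_j$ from their means over $j$. We also write $\|Y\|_D^2=D^{-1}\sum_j\|Y_j\|^2$, and similarly for $W$.

\medskip\noindent\emph{Step 2: the loss.}
Choose smooth functions $\psi,\psi_0:\R\to[0,1]$ whose first and second derivatives are $O(N^2)$ and $O(N^4)$, as follows. The function $\psi$ is $0$ below $N^{-2}$ and $1$ above $2N^{-2}$. The function $\psi_0$ is $1$ within distance $N^{-2}$ of $\pi_{N+1}$ and $0$ beyond distance $2N^{-2}$. Define the decoder
\[
 \Lambda(v)=\psi_0(\langle\one,v\rangle)\sum_{\cA}\sigma_{\cA}\prod_{a\in\cA}\psi(v_a)\prod_{a\notin\cA}(1-\psi(v_a))\in[-1,1]^D .
\]
The sum is multilinear in the numbers $\psi(v_a)\in[0,1]$, and each of its coordinates is bounded by $1$. So the first and second partial derivatives of each $\Lambda_j$ are $O(N^2)$ and $O(N^4)$. Hence $\|\nabla\Lambda_j\|=O(N^{5/2})$ and $\|\nabla^2\Lambda_j\|=O(N^5)$.

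Let $\chi:\R^2\to[0,1]$ be smooth and compactly supported, equal to $1$ on the ball of radius $3B$, and such that
\begin{equation}\label{cutoff}
 \|p\|\,\|\nabla\chi(p)\|+\|p\|^2\,\|\nabla^2\chi(p)\|\le\eta/4\qquad(p\in\R^2).
\end{equation}
A slowly decreasing function of $\log\|p\|$ has these properties. Put
\begin{align*}
 \Psi=\frac1D\sum_{j=1}^D\Big[&\tfrac14\|Y_j\|^2+\tfrac12(W_j-1)^2-\alpha\tilde W_j\langle\one,\tilde Y_j\rangle
 +\tfrac12\chi(\tilde Y_j)\big\langle\tilde Y_j,(H(Z)-\tfrac12I)\tilde Y_j\big\rangle\\
 &-\chi(Y_j)\big\langle b(Z)+N^{-7}\Lambda_j(v)e_1,\,Y_j\big\rangle\Big],\\
 \mathcal C_a=\R\one&+\frac\epsilon{\sqrt D}\operatorname{conv}\big(\{0\}\cup\{\sigma_{\cA}:a\in\cA\}\big).
\end{align*}
With $\lambda=d^{-1/2}$, we define
\begin{equation}\label{loss}
\begin{split}
 \ell_0(x;a,\omega)&=\sum_{j=1}^r\frac{\kappa_j}2\big[(u_j-1)^2-\omega(u_j-1)\big]+\frac\tau2\|v-e_a\|^2+\epsilon^2\tau\Psi+\frac14\dist(w,\mathcal C_a)^2,\\
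 \ell(x;a,\omega)&=\ell_0(x;a,\omega)-\lambda\langle\one,x\rangle .
\end{split}
\end{equation}
The Lipschitz condition will be imposed in Step 6.

\medskip\noindent\emph{Step 3: convexity and smoothness.}
We have $\|H(Z)-\frac12I\|\le\frac12-\eta$ and $\|b(Z)+N^{-7}\Lambda_je_1\|\le B$. By \eqref{cutoff}, the derivatives of $\chi$ contribute at most $\eta/4$ to the Hessian of each of the two terms containing it. Since centering is an orthogonal projection, the Hessian of $\epsilon^2\tau\Psi$ with respect to $y$ is a quadratic form $\mathcal Q$ with spectrum in $[\eta/2,1-\eta/2]$.

Consider the first three terms of $\ell_0$. Since $\|y\|=\epsilon\sqrt\tau\|Y\|_D$ and $\|w\|=\epsilon\|W\|_D$, their Hessian in a direction $\dot x=(\dot u,\dot v,\dot y,\dot w)$ equals
\[
 \sum_j\kappa_j\dot u_j^2+\tau\|\dot v\|^2+\mathcal Q(\dot y)+\tau\|\dot w\|^2+\mathcal E,
\]
where
\[
 |\mathcal E|\le C_1\big(\epsilon^2\|\dot u\|^2+\epsilon\|\dot u\|\|\dot y\|\big)+3\alpha\sqrt\tau\,\|\dot y\|\|\dot w\|+O(N^{-2})\|\dot x\|^2 .
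\]
The three parts of this bound come from the dependence on $Z$, the coupling of $W$ with $Y$, and the decoder. The constant $C_1$ does not depend on $\epsilon$ or $N$, because $\chi$ has compact support and $H$ and $b$ have bounded derivatives. We enlarge it so that also $|\partial\Psi/\partial U_j|\le C_1$ everywhere.

Let $\kappa=\min_j\kappa_j$. Since $\alpha\le\eta/10$, the middle term is at most $\frac\eta8\|\dot y\|^2+\frac\tau4\|\dot w\|^2$. Fix $\epsilon$ so small that the first term is at most $\frac\kappa2\|\dot u\|^2+\frac\eta8\|\dot y\|^2$ and
\begin{equation}\label{feedback}
 C_1\epsilon^2\le\min(\delta',\kappa/2).
\end{equation}
For large $N$ the Hessian then lies between $0$ and $\|\dot u\|^2+\|\dot v\|^2+\|\dot y\|^2+\frac12\|\dot w\|^2$. The last term of $\ell_0$ depends only on $w$, and it is convex and $\frac12$-smooth. Thus $\ell$ is convex and $1$-smooth.

\medskip\noindent\emph{Step 4: the trajectory.}
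Put $\hat z_n=z_n-\lambda\gamma_n\one$. By \eqref{xrda},
\[
 \hat z_{n+1}=(1-\mu_n)\hat z_n+\mu_nx_n-s_n\nabla\ell_0(x_n;\xi_{i_n}).
\]
Soft thresholding gives $x_n=(\hat z_n)_+$ as long as $\hat z_n\ge-2\lambda\gamma_n\one$. In that case $\hat z_n$ follows \eqref{orthant}, and a nonnegative coordinate takes an ordinary gradient step for $\ell_0$.

Write $\xi_{i_n}=(a_n,\omega_n)$. Let $\cA$ be the set of identifiers in the training set, and let $\sigma=\sigma_{\cA}$. Let $\zeta_n,\zeta_n',\rho_n$ solve \eqref{cells} with the values $Z_n$ that $Z$ takes along the trajectory. We claim that for all $n$:
\begin{enumerate}
\item[(i)] $\hat z_n\ge-2\lambda\gamma_n\one$, and its $u$, $v$ and $w$ coordinates are nonnegative;
\item[(ii)] $u_n\in[0,2]^r$, and $v_n=(1-\tau s_{n-1})v_{n-1}+\tau s_{n-1}e_{a_{n-1}}$ if $n>1$;
\item[(iii)] the $j$-th cell of $\hat z_n$, scaled like $Y$, equals $\zeta_n$ if $\sigma_j=1$ and $\zeta_n'$ if $\sigma_j=-1$;
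\item[(iv)] $W_n=\pi_n\one+\rho_n\sigma$.
\end{enumerate}
All four statements hold for $n=1$. Assume that they hold up to $n$.

By (ii), $\langle\one,v_n\rangle=\pi_n$. This sequence increases, and $\pi_N$ and $\pi_{N+2}$ differ from $\pi_{N+1}$ by at least a constant times $1/N$. So $\Lambda$ vanishes near $v_n$ unless $n=N+1$. At that step the whole training set has been seen. The coordinates of $v_{N+1}$ in $\cA$ are at least $se^{-4}/N$ and the others are zero, so $\Lambda=\sigma$ near $v_{N+1}$. In both cases $\nabla\Lambda(v_n)=0$ and $N^{-7}\Lambda(v_n)=\beta_n\sigma$. This gives the update of $v$ in (ii).

The update of $u$ is
\begin{equation}\label{uupdate}
 u_{n+1,j}=(1-\kappa_js_n)u_{n,j}+\kappa_js_n(1+\omega_n/2)-s_n\epsilon^2\sqrt\tau\,\frac{\partial\Psi}{\partial U_j}.
\end{equation}
By \eqref{feedback}, it preserves the interval $[0,2]$.

Since $a_n\in\cA$ and $0\le\rho_n\le1$, statement (iv) gives $w_n\in\mathcal C_{a_n}$. So the last term of $\ell_0$ has zero gradient. By \eqref{code} we have $\tilde Y_j=\sigma_jX_n$ and $\tilde W_j=\sigma_j\rho_n$. By Lemma \ref{bounds}, all the cutoffs are locally equal to $1$. Therefore
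\[
 D\,\frac{\partial\Psi}{\partial Y_j}=\tfrac12Y_j-b(Z_n)-\sigma_jP_n,\qquad
 D\,\frac{\partial\Psi}{\partial W_j}=W_j-1-\alpha\sigma_j\langle\one,X_n\rangle .
\]
In the scaled variables, the gradient step multiplies these two expressions by $s_n$ and by $\tau s_n$, respectively. This is exactly \eqref{cells}. Since $\rho_{n+1}\le\pi_{n+1}$, the new $w$ is nonnegative, and (iii) and (iv) hold at $n+1$.

Finally, the partial derivatives of $\ell_0$ in the $y$ coordinates are $O(\sqrt{\tau/D})$, and so are at most $\lambda$. These coordinates of $\hat z_{n+1}$ are thus at least $-2\lambda(1-\mu_n)\gamma_n-\lambda s_n\ge-2\lambda\gamma_{n+1}$. This proves (i) and completes the induction.

The second epoch visits each sample once, so $\omega_{N+1},\dots,\omega_{2N}$ are independent uniform signs. By (ii), \eqref{feedback} and \eqref{uupdate}, the variables $U_{n,j}$ satisfy the hypotheses of Lemma \ref{clock}. Hence Lemma \ref{growth} applies.

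\medskip\noindent\emph{Step 5: the population risk.}
We have $f(x)=\E\ell_0(x;\xi)+2\lambda\langle\one,x_-\rangle$. At $x^\circ=(\one,0,0,\epsilon\one/\sqrt D)$ this equals $\tau/2$.

The terms of $\Psi$ containing $\chi$ are bounded, so
\[
 \Psi\ge\tfrac18\|Y\|_D^2+\tfrac14\|W-\one\|_D^2-O(1).
\]
Using also $\E\omega=0$ and $\|v-e_a\|^2\ge\frac12\|v\|^2-1$, we obtain for all $x$
\begin{equation}\label{risk}
 f(x)\ge\frac\tau4\|x-x^\circ\|^2+\frac14\E_a\dist(w,\mathcal C_a)^2-O(\tau).
\end{equation}
In particular, $f$ has a minimizer with $\|x^*\|=O(1)$ and $f(x^*)\le\tau/2$.

Let $x$ be $x_n$ or $\bar x_n$. By (iv), its last component is $w=\epsilon D^{-1/2}(\pi\one+\rho\sigma)$, where $\pi$ is a scalar and $\rho$ is $\rho_n$ or the weighted average of the $\rho_k$. The unit vector $\sigma/\sqrt D$ has inner product $\epsilon\rho$ with $w$. If $a\notin\cA$, then by \eqref{code} its inner product with every point of $\mathcal C_a$ is at most $\epsilon c_*/2$. Hence $\dist(w,\mathcal C_a)\ge\epsilon(\rho-c_*/2)_+$ for such $a$, and at least half of all identifiers lie outside $\cA$. By \eqref{risk}, Jensen's inequality and Lemma \ref{growth},
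\[
 \E f(x)-f(x^*)\ge\frac{\epsilon^2}8\,\E(\rho-c_*/2)_+^2-O(\tau)\ge\frac{\epsilon^2c_*^2}{32}-O(\tau)\qquad(2N\le n\le KN).
\]
For large $N$ this is at least a positive constant.

\medskip\noindent\emph{Step 6: the constants $M$ and $R$.}
By Step 4 and Lemma \ref{bounds}, all iterates lie in the interior of a ball of constant radius about the origin. We may assume that it also contains $x^*$ and $x^\circ$. Since $\|\nabla\ell(x^\circ;\xi)\|=O(1)$ and $\ell$ is $1$-smooth, we have $\|\nabla\ell\|\le M_0$ on this ball for a constant $M_0$.

Replace each loss by its infimal convolution with $M_0\|\cdot\|$. The result is convex and $M_0$-Lipschitz. It is $1$-smooth, because its conjugate is the restriction to a ball of the $1$-strongly convex conjugate of $\ell$. It agrees with $\ell$ wherever $\|\nabla\ell\|\le M_0$. The iterates, their averages and their risks are therefore unchanged, and $x^*$ remains a local, hence global, minimizer.

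Finally, replace $\ell(x;\xi)$ by $t^2\ell(x/t;\xi)$ and $\lambda$ by $t\lambda$. This preserves $L$. It multiplies the iterates, the minimizer and the Lipschitz constant by $t$, and the risk by $t^2$. A small constant $t$ gives the prescribed $M$ and $R$.
\end{proof}

\section{Conclusion}
For the schedule \eqref{schedule} with $s\le\min(1/L,\Gamma)$ and finite $\Gamma$, the guarantee of \cite{sx} extends from fresh samples to a fixed number of epochs, uniformly over dimensions, convex regularizers and convex Lipschitz $L$-smooth losses, if and only if $\Gamma\le4/L$. Above this value it fails by a constant in the second epoch, already for the $\ell^1$ penalty. The term of \eqref{loss} that causes the failure vanishes on every training sample along the entire trajectory, so it does not show in the training loss.

The lower bound is a worst-case statement. Its constants $c$ and $N_0$ are very unfavorable, and the example uses a linear term to turn the penalty into a sign constraint. It makes no prediction about the logistic regression experiments in \cite{sx}. We have also not proved it for minibatches, for sampling with replacement, or for RDA itself ($\Gamma=\infty$). It would be interesting to know whether larger backward step sizes are safe for generalized linear losses.

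\begin{thebibliography}{99}
\bibitem{at} F.~J. Arag\'on-Artacho and D.~Torregrosa-Bel\'en. A direct proof of convergence of Davis--Yin splitting algorithm allowing larger stepsizes. \emph{Set-Valued and Variational Analysis} 30, 2022.
\bibitem{ak} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021. arXiv:2102.02167.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research} 2, 2002.
\bibitem{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
\bibitem{hrs} M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016. arXiv:1509.01240.
\bibitem{nesterov} Y.~Nesterov. Primal-dual subgradient methods for convex problems. \emph{Mathematical Programming} 120, 2009.
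\bibitem{qjm} J.~Qiu, L.~Jiang and A.~Milzarek. A normal map-based proximal stochastic gradient method: convergence and identification properties. arXiv:2305.05828.
\bibitem{ssk} M.~Schliserman, U.~Sherman and T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. Preprint, 2024.
\bibitem{sx} J.~W. Siegel and J.~Xu. Extended regularized dual averaging methods for stochastic optimization. arXiv:1904.02316.
\bibitem{vkl} S.~Vansover-Hager, T.~Koren and R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
\bibitem{xiao} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{Journal of Machine Learning Research} 11, 2010.
\bibitem{ztz} P.~Zhang, J.~Teng and J.~Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758.
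\end{thebibliography}

\end{document}
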